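\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A Harmonic Mean Law for State-Augmented\\ Resource Allocation under Correlated Fading}
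\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-augmented policy that is given only the large-scale network configuration still receives information about small-scale fading, because its dual multipliers are computed from realized rates. We ask what this information does when the fading has memory. We show that it can steer resources toward users in a fade, at a cost that no step size or initialization removes. In two-user power control under Rayleigh block fading, any dependence between update windows makes exact Lagrangian maximizers miss strictly feasible rate requirements. With $N$ strongly interfering users and slow fading, the supported rate falls from the arithmetic mean of the instantaneous rates to their expected harmonic mean. Our main result is a converse for arbitrary networks with independent per-user fading: under slow block fading, none retains less than a quarter of the fraction retained by a collision network with twice as many users. For Rayleigh fading, the worst case over all conflict graphs and link gains lies between $(1-o(1))/(2\ln N)$ and $(1+o(1))/\ln N$ of the rate region. Finally, giving the same policy delayed multipliers restores feasibility and near-optimality.
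\end{abstract}

\section{Introduction}

Dual descent and its queueing counterpart, MaxWeight scheduling, are standard tools for meeting long-term requirements in wireless networks \cite{tassiulas,andrews,ribeiro,neely}. When the controller observes the current channel, their guarantees are robust to channel memory. In particular, the optimality gap stays proportional to the dual step size under Markov fading \cite{huang}. When the channel is not observed, memory can be exploited by schedulers that infer its state from acknowledgments \cite{li,ouyang}.

State augmentation makes dual descent practical by learning the Lagrangian maximizer as a function of the multipliers \cite{calvo,naderi,garcia}. The policies of \cite{naderi} take the instantaneous network state as an input. Uslu, NaderiAlizadeh, Eisen and Ribeiro \cite{uslu} replace that input by the large-scale configuration, and keep updating the multipliers with realized rates. They note in a footnote that the analysis is unchanged. This holds under their assumption that each update window gives an unbiased estimate of the ergodic rates. A small bias can also be tolerated if the windows are long enough \cite{calvo}.

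This paper asks \emph{what the multipliers tell such a policy about the fading, and what that does to its performance}. A user in a fade receives little, so its multiplier rises. The policy then gives it more resources while the fade is still likely to be present. We quantify this effect with three results.

First, the effect defeats even a perfectly trained policy. In a two-user instance of the power control problem of \cite{uslu} under block fading, the usual guarantees hold if and only if the update windows are independent (Theorem~\ref{thm:memory}). With $N$ users and slow fading, the feasibility threshold is an expected harmonic mean (Theorem~\ref{thm:threshold}). Above it, the regression target of \cite{uslu} is infinite although the optimal multiplier is zero.

Second, and mainly, we show that a harmonic mean also limits the loss in every network with independent per-user block fading (Theorem~\ref{thm:main}). The set of allocations is arbitrary, so the multiplier trajectories cannot be computed. Instead, we prove a pathwise inequality: as a user's fade deepens, its allocation grows at most inversely with the fade, up to a factor of two. For Rayleigh fading, this determines the worst-case efficiency within an asymptotic factor of two (Corollary~\ref{cor:eff}).

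Third, the loss disappears if the policy is given stale multipliers (Proposition~\ref{prop:delay}). No retraining is needed.

The mechanism has known relatives. Retransmitting to a faded receiver causes head-of-line blocking \cite{bhagwat}, and equalizing throughput on one shared channel yields the harmonic mean of the link rates \cite{heusse}. Theorem~\ref{thm:threshold} is the counterpart of the latter fact for dual descent. We are not aware of earlier versions of Theorems~\ref{thm:main} and~\ref{thm:memory}. We borrow the notion of efficiency from greedy scheduling \cite{joo}, and our pathwise inequality is an energy argument in the spirit of passivity analyses of flow control \cite{wen}. The tolerance of MaxWeight to delayed backlogs is standard \cite{neely}. The point of Proposition~\ref{prop:delay} is that the delay is beneficial here.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:general} gives the guarantee for arbitrary networks. Section~\ref{sec:power} treats power control and derives the worst-case efficiency. Section~\ref{sec:delay} introduces delayed multipliers, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendices.

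\section{Resource Allocation under Correlated Fading}\label{sec:model}

\subsection{Network Setup and Optimization Problem}

We fix the large-scale configuration of a network with $N$ users and drop it from the notation. The instantaneous states $\bH_t$, $t=0,1,\dots$, have a common marginal law. An allocation $\bp\in\mathcal P$ yields rates $\br(\bH_t,\bp)\in\mathbb R^N_+$ and ergodic rates $\bar\br(\bp)=\E\,\br(\bH_t,\bp)$. We assume that $\E\sup_{\bp}\|\br(\bH_t,\bp)\|^2<\infty$, that the set of ergodic rate vectors is compact, and that $A_i:=\max_{\bp}\bar r_i(\bp)>0$ for all $i$. We write $S^2=\sum_iA_i^2$.

Time sharing without any knowledge of the fading achieves the region $\cR=\mathrm{conv}\{\bar\br(\bp):\bp\in\mathcal P\}$. Given minimum rates $\bc\ge\mathbf0$, the problem is
\begin{equation}
D^\star(\bc)=\max\{\one^\top\ba:\ \ba\in\cR,\ \ba\ge\bc\}.
\end{equation}
By the minimax theorem, $D^\star(\bc)$ is the infimum over $\lam\ge\mathbf0$ of the dual function $g(\lam)=\max_{\bp}(\one+\lam)^\top\bar\br(\bp)-\lam^\top\bc$.

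\subsection{State-Augmented Dual Dynamics}

\begin{definition}
A measurable policy $\bp(\lam)$ is \emph{$\nu$-accurate} if
\begin{equation}\label{eq:accurate}
(\one+\lam)^\top\bar\br(\bp(\lam))\ge(\one+\lam)^\top\ba-\nu\qquad\text{for all }\lam\ge\mathbf0,\ \ba\in\cR .
\end{equation}
It is \emph{exact} if $\nu=0$.
\end{definition}

Window $k$ consists of the slots $kT_0,\dots,(k+1)T_0-1$, and we call the times $kT_0$ \emph{boundaries}. Following \cite{uslu}, slot $t$ uses $\bp_t=\bp(\lam_{\lfloor t/T_0\rfloor})$ and realizes $\br_t=\br(\bH_t,\bp_t)$. For a step size $\eta>0$ and an initialization $\lam_0\ge\mathbf0$, the multipliers evolve as
\begin{equation}\label{eq:dual}
\lam_{k+1}=\Big[\lam_k-\frac{\eta}{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}(\br_t-\bc)\Big]_+ .
\end{equation}
The policy \emph{meets} $\bc$ if $\liminf_T\frac1T\sum_{t<T}\br_t\ge\bc$ almost surely.

It is convenient to follow \eqref{eq:dual} slot by slot. Define the \emph{backlog} by $\bq_0=T_0\lam_0/\eta$ and $\bq_{t+1}=\bq_t+\bc-\br_t$, followed by the projection $[\cdot]_+$ when $t+1$ is a boundary. Then
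\begin{equation}\label{eq:backlog}
\bq_{kT_0}=\frac{T_0}{\eta}\lam_k,\qquad \sum_{t<T}\br_t\ge T\bc-\bq_T .
\end{equation}

\subsection{Fading with Memory}

\begin{definition}
Under \emph{block fading}, $\bH_t$ is constant on blocks $[t_n,t_{n+1})$, where $t_0=0$. The integer lengths $L_n=t_{n+1}-t_n\ge1$ are i.i.d.\ with mean $\tau$ and finite variance. The states of the blocks are i.i.d.\ and independent of the lengths. We write $\cF_n$ for the history of the blocks before block $n$.
\end{definition}

Constant lengths give the usual block model. Geometric lengths give a Markov channel that keeps its state with probability $1-1/\tau$ per slot. Blocks need not be aligned with windows.

\section{Feasibility in Arbitrary Networks}\label{sec:general}

\subsection{Preliminaries}

\begin{assumption}[Per-user fading]\label{ass:fade}
The state consists of i.i.d.\ variables $e_1,\dots,e_N$, and $r_i(\bH_t,\bp)=\xi_i\,\bar r_i(\bp)$ with $\xi_i=\psi_i(e_i)$ and $\E\xi_i=1$. The functions $\psi_i$ are bounded below by a common positive function $\psi$, and we write $\zeta=\psi(e_1)$.
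\end{assumption}

The set of ergodic rate vectors is unrestricted. An important example is link scheduling on a conflict graph under Rayleigh fading. There the $e_i$ are unit exponentials, and a scheduled link with signal-to-noise ratio (SNR) $\gamma_i$ receives $\log_2(1+\gamma_ie_i)$. Concavity and Jensen's inequality give
\begin{equation}\label{eq:rayleigh}
\psi_i(e)=\frac{\log(1+\gamma_ie)}{\E\log(1+\gamma_ie_i)}\ge\frac{\log(1+\gamma_ie)}{\log(1+\gamma_i)}\ge\min\{e,1\},
\end{equation}
so one function $\psi$ serves for all SNRs.

\begin{definition}
For i.i.d.\ copies $\zeta_1,\zeta_2,\dots$ of a positive random variable $\zeta$, the expected harmonic mean is
$\HM_m(\zeta)=\E\big[m/\sum_{j\le m}\zeta_j^{-1}\big]$.
\end{definition}

\subsection{Response of the Allocation to a Fade}

Consider one block. The \emph{nominal service} of user $i$ is $U_i=\sum_t\bar r_i(\bp_t)$, summed over the block. The user receives $y_i=\xi_iU_i$. Losses arise because $U_i$ depends on $\xi_i$ through the multipliers. The next lemma limits this dependence.

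\begin{lemma}\label{lem:energy}
Let Assumption~\ref{ass:fade} hold and let the policy be $\nu$-accurate. Run a block of length $L$ twice from the same history, with fades $(\xi_j)$ and $(\xi_j')$ that agree except that $\xi_i\le\xi_i'$. Suppose the projection does not change coordinate $i$ in either run. Then
\begin{equation}\label{eq:energy}
\xi_iU_i^2-2\xi_i'U_iU_i'+\xi_i'U_i'^2\le\cE:=LT_0\Big(\sum_j\xi_j'A_j^2+\frac{4\nu}{\eta}\Big),
\end{equation}
and consequently
\begin{equation}\label{eq:two}
|y_i-y_i'|\le y_i'\sqrt{1-\xi_i/\xi_i'}+\sqrt{\xi_i\cE}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

Service scales with $L$, while the last term of \eqref{eq:two} scales with $\sqrt L$. In a long block, therefore, deepening a user's fade can at most double the amount it receives, however the rest of the network reacts.

\subsection{A Harmonic Mean Guarantee}

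Let $\omega=\min_i(\inf\psi_i/\sup\psi_i)\in[0,1]$ and $\chi=1+(1-\omega)^{3/2}$. Note that $\chi\le2$.

\begin{theorem}\label{thm:main}
Consider block fading under Assumption~\ref{ass:fade}, and put $\sigma=\sqrt{T_0(S^2+4\nu/\eta)/\tau}$. Suppose that, for some integer $m\ge0$ and some $\ba\in\cR$,
\begin{equation}\label{eq:condition}
\chi\,\bc+\sigma\one\le\frac{m+1}{N+m}\,\HM_{N+m}(\zeta)\,\ba .
\end{equation}
Then every $\nu$-accurate policy meets $\bc$ from every initialization.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The margin $\sigma$ vanishes as the fading slows, and for exact policies it does not depend on $\eta$. Without fading we can take $\chi=\zeta=1$, and letting $m,\tau\to\infty$ recovers the throughput optimality of MaxWeight.

For comparison, the direct argument bounds every fade below by $\min_i\xi_i$. It guarantees a fraction $\E\min_i\xi_i$ of the region, which is of order $1/N$ under Rayleigh fading. Theorem~\ref{thm:main} improves this to order $1/\ln N$, and the next section shows that this order is attained.

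\section{Case Study: Power Control}\label{sec:power}

\subsection{Strong Interference}

We take the power control problem of \cite{uslu} on a symmetric network with $N\ge2$ users and $\bc=c\one$. Powers are normalized to $\bp\in[0,1]^N$, and
\begin{equation}\label{eq:sinr}
r_i(\bH_t,\bp)=\log_2\Big(1+\frac{\gamma p_ie_{ii,t}}{1+\Gamma\sum_{j\ne i}p_je_{ji,t}}\Big),
\end{equation}
where, for each $t$, the $e_{ji,t}$ are independent unit exponentials. Let $R_{i,t}=\log_2(1+\gamma e_{ii,t})$. We write $R$ for a variable with this law and $\bar R=\E R$.

\begin{proposition}\label{prop:tdma}
For $\Gamma>\Gamma_0(N,\gamma)$, every exact policy activates a single user, at full power, and that user has a largest multiplier. If also $c<\bar R/N$, then time sharing is strictly feasible, $D^\star=\bar R$, and the unique optimal multiplier is $\lam^\star=\mathbf0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tdma}.
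\end{proof}

We fix such a $\Gamma$. The system then behaves as a \emph{collision network}: one user is served at a time, and it receives $R_{i,t}$, where the rates are positive and i.i.d.\ across users.

\subsection{Loss under Arbitrarily Short Memory}

\begin{theorem}\label{thm:memory}
Consider \eqref{eq:sinr} with $N=2$ under block fading. Suppose the block length is not a constant that divides $T_0$. There is $\epsilon>0$, depending only on $\gamma$, $T_0$ and the law of the lengths, such that
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\one^\top\br_t\le D^\star-\epsilon\quad\text{a.s.}
\end{equation}
for every $c\in[\bar R/4,\bar R/2)$, every exact policy, every $\eta$ and every $\lam_0$. In particular, the constraints are almost surely violated if also $c>(\bar R-\epsilon)/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

In the excluded case the windows are independent, and the usual guarantees hold (Proposition~\ref{prop:delay} with $d=0$). For the Markov channel with any $\tau>1$, no finite window removes the loss. This contrasts with policies that observe $\bH_t$ \cite{huang}.

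\subsection{The Threshold under Slow Fading}

\begin{theorem}\label{thm:threshold}
Consider a collision network with an exact policy, and let $\theta=\HM_N(R)/N$. In each case below, there are thresholds $\theta^-$ and $\theta^+$, independent of $\eta$ and $\lam_0$, with two properties. If $c<\theta^-$, the policy meets $c\one$. If $c>\theta^+$, then almost surely every multiplier grows linearly and $\limsup_T\frac1T\sum_{t<T}r_{i,t}\le\theta^+$ for every user $i$.
\begin{enumerate}
\item[(i)] Under block fading, one can take $\theta^-=(1-NT_0/\tau)\theta$ and $\theta^+=\theta+(T_0/\tau)\,\E\max_jR_{j,0}$.
\item[(ii)] In \eqref{eq:sinr}, let $e_{ii,t}=|h_i(t/\tau)|^2$, where the $h_i$ are i.i.d.\ stationary circular Gaussian processes with unit variance, continuous paths and correlation tending to zero, as in Clarke's model. Then $\theta^\pm\to\theta$ as $\tau\to\infty$.
\end{enumerate}
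For the rates in \eqref{eq:sinr}, $\HM_N(R)\sim\gamma/(\ln2\,\ln N)$ as $N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Round robin supports $c=\bar R/N$, so in slow fading dual descent retains the fraction $\HM_N(R)/\bar R$. As $\gamma\to0$, this fraction tends to $2/3$ for two users and to about $1/\ln N$ for many users. In the same limit, serving the best channel would gain a factor of about $\ln N$, the multiuser diversity effect \cite{knopp}.

\begin{remark}
The regression target of \cite{uslu} is $\lam^\dagger=\lim_K\E[\frac1K\sum_{k<K}\lam_k]$. For $\theta^+<c<\bar R/N$, every entry of $\lam^\dagger$ is infinite, while $\lam^\star=\mathbf0$. This does not contradict \cite{uslu}, which assumes unbiased windows. That paper also assumes that a single allocation is strictly feasible. To arrange this, add to $\mathcal P$ an allocation with ergodic rates $c'\one$, where $c<c'<\bar R/N$, such as frequency division with guard bands. No exact policy uses it, so both theorems are unchanged.
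\end{remark}

\subsection{Worst-Case Efficiency}

\begin{definition}
The \emph{slow-fading efficiency} of a network is the supremum of the $\kappa\in[0,1]$ with the following property. Under every block fading with $\tau/T_0$ large enough, every exact policy meets every $\bc$ with $\mathbf0\le\bc\le\kappa\ba$ for some $\ba\in\cR$, for all $\eta$ and $\lam_0$.
\end{definition}

\begin{corollary}\label{cor:eff}
(i) Let $\xi>0$ have mean one and finite variance. The infimum $\kappa_N(\xi)$ of the efficiency over all $N$-user networks that satisfy Assumption~\ref{ass:fade} with fades distributed as $\xi$ obeys
\begin{equation}
\max\Big\{\frac{\HM_{2N}(\xi)}{4},\ \frac1{2\,\E[1/\xi]}\Big\}\le\kappa_N(\xi)\le\HM_N(\xi).
\end{equation}
(ii) The infimum $\kappa_N^{\rm Ray}$ of the efficiency over all conflict graphs with $N$ Rayleigh links and all SNRs obeys
\begin{equation}
\frac{1-o(1)}{2\ln N}\le\kappa_N^{\rm Ray}\le\frac{1+o(1)}{\ln N}.
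\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:eff}.
\end{proof}

Since $\HM_N(\xi)\to1/\E[1/\xi]$, the efficiency is bounded away from zero over all networks of all sizes if and only if $\E[1/\xi]<\infty$.

\section{State Augmentation with Delayed Multipliers}\label{sec:delay}

We keep the policy and the update \eqref{eq:dual}, but execute $\bp(\lam_{\max\{k-d,0\}})$ in window $k$. Assumption~\ref{ass:fade} is not needed here. Suppose that, for some $\beta\in[0,1)$, all $\bp$, all $k$ and all slots $t$ of window $k$,
\begin{equation}\label{eq:mix}
\E\big[\br(\bH_t,\bp)\,\big|\,\bH_s,\ s<(k-d)T_0\big]\ge(1-\beta)\,\bar\br(\bp).
\end{equation}
This holds with $\beta=0$ if the windows are independent or if block lengths are at most $dT_0+1$. For geometric lengths it holds with $\beta=(1-1/\tau)^{dT_0+1}$. Indeed, with probability at least $1-\beta$ the state has been redrawn, and rates are nonnegative.

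\begin{proposition}\label{prop:delay}
Assume \eqref{eq:mix} and $\bc\le(1-\beta)\ba$ for some $\ba\in\cR$. Let $G^2=\E\sup_{\bp}\|\br(\bH_t,\bp)-\bc\|^2$. With delay $d$, every $\nu$-accurate policy meets $\bc$, and
\begin{equation}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\,\one^\top\br_t\ge(1-\beta)D^\star\Big(\frac{\bc}{1-\beta}\Big)-\nu-\eta\Big(d+\frac12\Big)G^2 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

For the Markov channel and strictly feasible $\bc$, the delay $d=\lceil(\tau/T_0)\ln(1/\eta)\rceil$ gives feasibility and a gap of $\nu+O(\eta\ln(1/\eta))$ as $\eta\to0$. In the setting of Theorem~\ref{thm:memory}, fresh multipliers leave a gap of at least $\epsilon$.

\section{Conclusion}\label{sec:conclusion}

Multipliers computed from realized rates can make a policy without channel measurements favor faded users. We showed that an expected harmonic mean gives the resulting slow-fading threshold in collision networks, and bounds the loss in every network with per-user block fading. A delay removes the loss.

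Three limitations remain. We have not closed the factor of two in Corollary~\ref{cor:eff}(ii). Theorem~\ref{thm:main} concerns feasibility under Assumption~\ref{ass:fade}, and does not cover simultaneous transmissions over fading cross links. The negative results concern exact maximizers, which are the target of training, and make no claim about a particular trained model.

\appendices

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

The boundaries cut the block into pieces $k=0,1,\dots$ of lengths $\ell_k\le T_0$. Let $b_{jk}$ and $b'_{jk}$ be the nominal services of user $j$ in piece $k$ in the two runs, and let $\delta_{jk}=b_{jk}-b'_{jk}$. Let $\Delta_{jk}$ be the difference $q_j-q_j'$ at the start of piece $k$, so that $\Delta_{j0}=0$.

Every later piece starts at a boundary. Adding \eqref{eq:accurate} for the two runs gives $(\lam-\lam')^\top(\bar\br(\bp(\lam))-\bar\br(\bp(\lam')))\ge-2\nu$ there. By \eqref{eq:backlog},
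\begin{equation}\label{eq:A1}
2\sum_{j,k}\Delta_{jk}\delta_{jk}\ge-4\nu LT_0/\eta .
\end{equation}

For $j\ne i$, nonexpansiveness of the projection gives $|\Delta_{j,k+1}|\le|\Delta_{jk}-\xi_j\delta_{jk}|$. Squaring, telescoping and dividing by $\xi_j=\xi_j'$, we get
\begin{equation}\label{eq:A2}
2\sum_k\Delta_{jk}\delta_{jk}\le\xi_j'\sum_k\delta_{jk}^2 .
\end{equation}

For user $i$ we drop the index, and put $u_k=\sum_{l<k}b_l$ and $u_k'=\sum_{l<k}b_l'$. Since there is no projection,
\[
\Delta_k=\xi'u_k'-\xi u_k=(\xi'-\xi)u_k'-\xi(u_k-u_k').
\]
We have $2\sum_k(u_k-u_k')\delta_k=(U-U')^2-\sum_k\delta_k^2$. Using $u_k'\le U'-b_k'$ and $b_k\ge0$, we also have
\[
2\sum_ku_k'\delta_k\le2UU'-2\sum_kb_kb_k'-U'^2+\sum_kb_k'^2\le2UU'-U'^2+\sum_k\delta_k^2 .
\]
Since $\xi'\ge\xi$, these combine to give
\begin{equation}\label{eq:A3}
2\sum_k\Delta_k\delta_k\le-\big(\xi U^2-2\xi'UU'+\xi'U'^2\big)+\xi'\sum_k\delta_k^2 .
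\end{equation}
Now \eqref{eq:energy} follows from \eqref{eq:A1}--\eqref{eq:A3} and $\sum_k\delta_{jk}^2\le A_j^2\sum_k\ell_k^2\le A_j^2LT_0$. Multiplying \eqref{eq:energy} by $\xi$ gives $(y-y')^2\le(1-\xi/\xi')y'^2+\xi\cE$, which implies \eqref{eq:two}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We start with a criterion for feasibility.

\begin{lemma}\label{lem:criterion}
If increasing times $t_n$ satisfy $t_n/n\to\tau\in(0,\infty)$ a.s.\ and $\E\|\bq_{t_n}\|^2=O(n)$, then $\bc$ is met.
\end{lemma}
\begin{proof}
We have $\sum_n n^{-4}\E\|\bq_{t_{n^2}}\|^2<\infty$, so $\bq_{t_{n^2}}/t_{n^2}\to0$ a.s. By \eqref{eq:backlog}, the constraints hold along $T=t_{n^2}$. They extend to all $T$ because rates are nonnegative and $t_{(n+1)^2}/t_{n^2}\to1$.
\end{proof}

Below, $C$ denotes constants that do not depend on $n$. Fix block $n$, with length $L$ and state $e_1,\dots,e_N$. Draw $m$ further independent copies $e_{N+1},\dots,e_{N+m}$, and set
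\[
h=\Big(\sum_{j\le N+m}\frac1{\psi(e_j)}\Big)^{-1},\qquad X=\max_{i\le N,\ j\le N+m}\psi_i(e_j).
\]
Let $t^-$ be the last boundary with $t^-\le t_n$. The vector $\bz=\bq_{t^-}$ is nonnegative and independent of $L$ and the $e_j$. Define
\[
W=\sum_{t^-\le t<t_n}\|\bc-\br_t\|+L(\|\bc\|+SX).
\]
The sum has fewer than $T_0$ terms, all from the preceding $T_0$ blocks, so $\E W^2\le C$. Both $h$ and $W$ are symmetric in $e_1,\dots,e_{N+m}$, and $hLS\le W$.

For $t^-\le t\le t_{n+1}$ we have $\|\bq_t-\bz\|\le W$, and coordinate $i$ is not projected if $z_i\ge W$. Both facts remain true if the block is rerun with the $e_j$ permuted.

\emph{Step 1: One user.} Fix $i$ and let $J=\{i,N+1,\dots,N+m\}$. For $j\in J$, rerun the block with $e_j$ in place of $e_i$. Let $\xi^j=\psi_i(e_j)$, $U^j$ and $y^j$ be the fade, nominal service and received service of user $i$ in that run. Let $\cE^j$ be the quantity $\cE$ evaluated at the fades of that run.

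Suppose $z_i\ge W$. Take $j,l\in J$ with $\xi^j\le\xi^l$, and put $s=\sqrt{1-\xi^j/\xi^l}$. By \eqref{eq:two},
\[
U^j+U^l-\frac{y^j}{\xi^l}-\frac{y^l}{\xi^j}=\frac{s^2(y^j-y^l)}{\xi^j}\le s^3\frac{y^l}{\xi^j}+\sqrt{\frac{\cE^l}{\xi^j}} .
\]
Since $s^3\le\chi-1$, we obtain
\[
U^j+U^l\le\chi\Big(\frac{y^j}{\xi^l}+\frac{y^l}{\xi^j}\Big)+\sqrt{\frac{\cE^l}{\xi^j}} .
\]
Sum this over unordered pairs of distinct indices, and add $U^j\le\chi y^j/\xi^j$ for each $j$. With all sums over $J$, the result is
\[
(m+1)\sum U^j\le\chi\Big(\sum y^j\Big)\Big(\sum\frac1{\xi^j}\Big)+\Big(\sum\sqrt{\cE^j}\Big)\Big(\sum\frac1{\sqrt{\xi^j}}\Big).
\]
We multiply by $h$, which is at most $(\sum1/\xi^j)^{-1}$. Let $\bar\xi$ be the arithmetic mean of the $\xi^j$. The Cauchy--Schwarz and harmonic--arithmetic mean inequalities give
\[
h\sum\frac1{\sqrt{\xi^j}}\le\Big(\frac{m+1}{\sum1/\xi^j}\Big)^{1/2}\le\bar\xi^{1/2}.
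\]
Therefore
\begin{equation}\label{eq:B1}
(m+1)z_ih\sum U^j\le\chi z_i\sum y^j+z_i\sum\sqrt{\bar\xi\,\cE^j}+(m+1)^2W^2 .
\end{equation}
The last term makes \eqref{eq:B1} valid for $z_i<W$ as well, because $hU^j\le hLS\le W$.

Exchanging $e_i$ and $e_j$ shows that $\E[z_ihU^j]=\E[z_ihU_i]$ and $\E[z_iy^j]=\E[z_iy_i]$. Also, $\E\sqrt{\bar\xi\,\cE^j}\le\sqrt{\E\bar\xi\;\E\cE^j}=\tau\sigma$. Taking expectations in \eqref{eq:B1} and dividing by $m+1$ gives
\begin{equation}\label{eq:B2}
(m+1)\E[z_ihU_i]\le\chi\E[z_iy_i]+\tau\sigma\,\E z_i+C .
\end{equation}

\emph{Step 2: All users.} Let $t$ be a slot of the block, and let $\bq$ be the backlog at the start of its window. By \eqref{eq:accurate} and \eqref{eq:backlog}, $\bq^\top(\bar\br(\bp_t)-\ba)\ge-C$. Since $\|\bar\br(\bp_t)-\ba\|\le S$ and $\|\bq-\bz\|\le W$, summing over the block yields
\[
\sum_iz_iU_i\ge L\,\bz^\top\ba-L(C+SW).
\]
Multiply by $h$ and take expectations. The variables $h$, $L$ and $\bz$ are independent, $\E h=\HM_{N+m}(\zeta)/(N+m)$, and $hLS\le W$. Together with \eqref{eq:B2} and \eqref{eq:condition}, this gives
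\[
\chi\E[\bz^\top\by]\ge\tau\,\E\big[\bz^\top\big((m+1)(\E h)\,\ba-\sigma\one\big)\big]-C\ge\chi\tau\,\E[\bz^\top\bc]-C .
\]

\emph{Step 3: Drift.} The projection does not increase norms, so
\[
\|\bq_{t_{n+1}}\|^2-\|\bq_{t_n}\|^2\le\sum_{t_n\le t<t_{n+1}}\big(2\bq_t^\top(\bc-\br_t)+\|\bc-\br_t\|^2\big)\le2\bz^\top(L\bc-\by)+3W^2 .
\]
By Step 2, the expectation of the right side is at most $C$. Lemma~\ref{lem:criterion} completes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{prop:tdma}}\label{app:tdma}

We show that $\one^\top\bar\br(\bp)<\bar R$ unless $\bp$ is a standard basis vector. Order the users so that $p_1\ge p_2\ge\cdots$. The case $p_2=0$ is clear, so let $p_2>0$.

For independent unit exponentials $e,e'$, the function $\varphi(u)=\E\log_2(1+\gamma e/(1+ue'))$ is convex and decreases from $\bar R$ to $0$. Choose $u_0$ with $N\varphi(u_0)<\bar R$. Every user has an interferer of power at least $p_2$, so $\bar r_i(\bp)\le\varphi(\Gamma p_2)$. This settles the case $\Gamma p_2\ge u_0$.

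Otherwise, convexity gives $\bar r_1(\bp)\le\bar R-\Gamma p_2\bar R/(2u_0)$, while $\bar r_i(\bp)\le\gamma p_2/\ln2$ for $i\ge2$. The claim follows with $\Gamma_0=2u_0N\gamma/(\bar R\ln2)$.

Hence $(\one+\lam)^\top\bar\br(\bp)\le(1+\max_i\lambda_i)\bar R$, with equality exactly for the stated allocations. Thus $g(\lam)=\bar R(1+\max_i\lambda_i)-c\sum_i\lambda_i$, and the remaining statements follow.\hfill$\square$

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

Put $X_t=|q_{1,t}-q_{2,t}|$ and $c_0=\bar R/4$. The law of $R$ has a bounded density that is positive on $(0,\infty)$. Only the user just served can be projected. When that happens at time $t$, the other user has been idle for a full window, so $X_t\ge c_0$. In a given block, $R_i$ and $V_i$ denote the rate of user $i$ and the number of slots in which it is served. All constants depend only on $\gamma$, $T_0$ and the law of the lengths.

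\emph{Step 1: Near ties are rare.} Let $t_n<t\le t_{n+1}$, and fix one of the at most $2^{L_n}$ schedules of the block. Suppose it serves user $j$ in slot $t-1$. The backlog of $j$ at time $t$, before projection, decreases in $R_j$ at rate at least one. The other backlog does not depend on $R_j$. A union bound gives
\begin{equation}\label{eq:D1}
\Prob(X_t\le\delta\mid\cF_n,L_n)\le C\,2^{L_n}\delta\qquad(\delta<c_0).
\end{equation}
Ties at times $t\ge1$ thus have probability zero, and we may assume that they are resolved in favor of user $1$.

\emph{Step 2: $V_i$ is nonincreasing in $R_i$.} Take $i=1$; the other case is the same. Fix $\cF_n$, $L_n$ and $R_2$, and compare runs with $R_1\le R_1'$. They serve the same user up to the first boundary inside the block. If there is no such boundary, we are done. Otherwise the backlogs $x_j,x_j'$ at that boundary satisfy $x_1'\le x_1$ and $x_2'=x_2$.

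Let $w(k)$ and $w'(k)$ count the windows given to user $1$ among the next $k$. After $k$ full windows, unrolling the recursion gives
\[
q_1=\max\Big\{x_1+T_0\big(kc-R_1w(k)\big),\ \max_{1\le l\le k}T_0\big((k-l)c-R_1(w(k)-w(l))\big)\Big\},
\]
and similarly for user $2$ with the complementary counts.

We show $w'\le w$ by induction. It suffices to consider a $k$ with $w'(k)=w(k)$ and $w'(l)\le w(l)$ for $l\le k$. The formula then gives $q_1'\le q_1$ and $q_2'\ge q_2$. So if the primed run selects user $1$ next, the other run does too.

Let the last window meeting the block be number $K$, and let it contain $\ell$ slots of the block. Then $V_1$ is a term common to both runs plus $(T_0-\ell)w(K-1)+\ell w(K)$. Hence $V_1'\le V_1$.

\emph{Step 3: Many blocks start with a moderate gap.} Let $Y_k$ be the amount received in window $k$. The leader is served, so $X_{(k+1)T_0}\le|X_{kT_0}-Y_k|$. Squaring and summing gives $2\sum_{k<K}X_{kT_0}Y_k\le X_0^2+\sum_{k<K}Y_k^2$. Within window $k$ we have $X_t\le X_{kT_0}+Y_k$ and $\sum_t\min_iR_{i,t}\le Y_k$. Therefore
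\[
\sum_{t<KT_0}X_t\min_iR_{i,t}\le\frac{X_0^2}2+\frac{3T_0}2\sum_{t<KT_0}\max_iR_{i,t}^2 .
\]
Keep only the terms $t=t_n$ on the left. By the strong law, the upper density of $\{n:X_{t_n}>M\}$ is a.s.\ at most $\Prob(\min_iR_i<M^{-1/2})+CM^{-1/2}$. Fix $M$ so that this is at most $1/4$.

By \eqref{eq:D1} and dominated convergence, we can fix $\delta<c_0$ with $\Prob(X_{t_{n+1}}\le\delta\mid\cF_n)\le1/4$. By the martingale strong law, the blocks with $X_{t_n}\in[\delta,M]$ have lower density at least $1/2$.

\emph{Step 4: Many blocks are exposed.} Let $\ell_1$ be the smallest possible block length. If $\ell_1$ divides $T_0$, the hypothesis provides a possible length $\ell_2>\ell_1$. Otherwise put $\ell_2=\ell_1$. Call block $n$ \emph{exposed} if the following hold:
\begin{itemize}
\item $L_n\le\ell_2$, and a boundary lies strictly between $t_n$ and $t_{n+1}$;
\item at time $t_n$, the user being served leads the other by an amount in $[\delta/2,M+\delta]$.
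\end{itemize}
This event is determined by $\cF_n$ and $L_n$.

Suppose $X_{t_n}\in[\delta,M]$, and let $t^+$ be the first boundary with $t^+\ge t_n$. Lengths in $\{\ell_1,\ell_2\}$ can be chosen so that some block $n+j$, with $j\le B:=3T_0+1$, starts at or after $t^+$ and has a boundary strictly inside. If $\ell_1$ does not divide $T_0$, repeat $\ell_1$: two consecutive boundaries cannot then both be block endpoints. Otherwise, repeat $\ell_1$ until a block starts in $[t^++T_0-\ell_1,\,t^++T_0)$, and give that block length $\ell_2$.

Require also that all rates in blocks $n,\dots,n+j-1$ be below $\delta/(2B\ell_2)$. The total service in these blocks is then below $\delta/2$. A projection can occur only at $t^+$, where it does not increase the gap and leaves it at least $c_0$. So the gap stays in $[\delta/2,M+\delta]$, the leader does not change after $t^+$, and block $n+j$ is exposed.

These requirements have conditional probability at least some $\pi>0$ given $\cF_n$. Apply the martingale strong law along each residue class modulo $B+1$, and use Step 3. The exposed blocks a.s.\ have lower density at least $\pi/(2B+2)$.

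\emph{Step 5: The loss.} Condition on $\cF_n$ and $L_n$. Let $R_i'$ be an independent copy of $R_i$, and let $V_i'$ be the corresponding number of slots. By Step 2,
\begin{equation}\label{eq:D2}
\E[(R_i-\bar R)V_i]=\tfrac12\E[(R_i-R_i')(V_i-V_i')]\le0,
\end{equation}
and the integrand in the middle is nonpositive.

Suppose the block is exposed and user $i$ is served first. If $R_i<\delta/(2\ell_2)$, it keeps the lead, so $V_i=L_n$. If $R_i>M+\delta$, it has lost the lead at the first boundary, so $V_i\le L_n-1$. Thus \eqref{eq:D2} is at most $-\epsilon_1$, where
\[
\epsilon_1=M\,\Prob\big(R<\delta/(2\ell_2)\big)\,\Prob(R>M+\delta)>0 .
\]
Since $V_1+V_2=L_n$, the amount received in block $n$ has conditional mean at most $\bar RL_n$, and at most $\bar RL_n-\epsilon_1$ if the block is exposed. Its second moment is bounded in $n$. The martingale strong law proves the theorem with $\epsilon=\epsilon_1\pi/((2B+2)\tau)$.\hfill$\square$

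\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Consider any interval $[t,t+L)$. Let $R_j^+$ and $R_j^-$ be the largest and smallest values of $R_{j,s}$ on it, and let $h^\pm=(\sum_j1/R_j^\pm)^{-1}$. We claim that
\begin{align}
\min_jq_{j,t+L}&\ge\min_jq_{j,t}+Lc-Lh^+-T_0\max_jR_j^+,\label{eq:E1}\\
\max_jq_{j,t+L}&\le\max\big\{Lc,\ \max_jq_{j,t}+Lc-(L-NT_0)h^-\big\}.\label{eq:E2}
\end{align}
Put $x_j(s)=q_{j,s}-(s-t)c$, and let $V_j$ be the number of slots in which $j$ is served, so that $\sum_jV_j=L$.

For \eqref{eq:E1}, some user $j$ has $V_jR_j^+\le Lh^+$. Hence $\max_jx_j(s)\ge\min_jq_{j,t}-Lh^+$ throughout the interval. At the last boundary where a user is selected, it attains this maximum, and it is then served for at most $T_0$ more slots. A user that is not selected at any boundary in the interval is served for at most $T_0$ slots in all. This proves \eqref{eq:E1}.

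For \eqref{eq:E2}, assume $x^*:=\max_jx_j(t+L)>0$. Once user $j$ is projected, $x_j$ stays nonpositive. So the maximizing user is never projected, and $\max_jx_j(s)\ge x^*$ throughout. A user selected at a boundary $s$ therefore has $x_j(s)\ge x^*>0$, and has not been projected in $(t,s]$. It follows that every user satisfies
\[
V_j\le\frac{\max_lq_{l,t}-x^*}{R_j^-}+T_0 .
\]
Summing over $j$ gives \eqref{eq:E2}.

Now partition time into intervals. In case (i) use the blocks. In case (ii) use intervals of length $L=\lceil\sqrt\tau\rceil$. Averages over the intervals converge a.s.\ to their expectations. In case (ii), this is because a stationary Gaussian process with vanishing correlation is mixing. Define
\[
\theta^+=\frac{\E[Lh^++T_0\max_jR_j^+]}{\E L},\qquad\theta^-=\frac{\E[(L-NT_0)h^-]}{\E L}.
\]
These are the stated values in case (i). In case (ii) they tend to $\theta$ by path continuity and dominated convergence, since the supremum of a continuous Gaussian process on a compact interval is integrable.

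If $c<\theta^-$, the increments $Lc-(L-NT_0)h^-$ have negative mean. Iterating \eqref{eq:E2} shows that the largest backlog after $n$ intervals is at most $o(n)$, and \eqref{eq:backlog} gives feasibility.

If $c>\theta^+$, then \eqref{eq:E1} gives $\liminf_T\min_jq_{j,T}/T\ge c-\theta^+$, because the variation within the $n$th interval is $o(n)$. So the multipliers grow linearly, and only finitely many projections occur. Then $\sum_{t<T}r_{i,t}=Tc-q_{i,T}+O(1)$, which bounds each long-run rate by $\theta^+$.

The last statement follows from the next lemma with $\phi=\ln2/\gamma$.\hfill$\square$

\begin{lemma}\label{lem:asym}
If $\zeta>0$, $\E\zeta<\infty$ and $\Prob(\zeta\le x)\sim\phi x$ as $x\to0$ with $\phi>0$, then $\HM_m(\zeta)\sim1/(\phi\ln m)$.
\end{lemma}
\begin{proof}
Let $\Lambda(u)=\E\exp(-u/\zeta)$, so that $\HM_m(\zeta)=m\int_0^\infty\Lambda(u)^m\,du$. As $u\to0$,
\[
1-\Lambda(u)=\int_0^\infty\Prob(\zeta\le u/v)\exp(-v)\,dv\sim\phi\,u\ln(1/u).
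\]
The range $u>m^{-1/2}$ contributes at most $m\Lambda(m^{-1/2})^{m-1}\E\zeta$, which is $o(1/\ln m)$. On the remaining range, substitute $u=v/(\phi m\ln m)$. Then $\Lambda(u)^m\to\exp(-v)$, and $\Lambda(u)^m\le\exp(-v/4)$ for large $m$. Dominated convergence finishes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:eff}}\label{app:eff}

The region $\cR$ contains a strictly positive vector $\ba^0$. Apply Theorem~\ref{thm:main} with $\nu=0$ to $(1-\alpha)\ba+\alpha\ba^0$. For fixed $\alpha>0$ and large $\tau/T_0$, the second term absorbs the margin $\sigma$, uniformly in $\ba$. Letting $\alpha\to0$ shows that, for every $m$, the efficiency is at least
\[
\frac{m+1}{2(N+m)}\HM_{N+m}(\zeta).
\]

For (i), we may take $e_i=\xi_i$ and $\zeta=\xi$. The choice $m=N$ gives the first lower bound. Letting $m\to\infty$ gives the second, since $\HM_{N+m}(\xi)\ge1/\E[1/\xi]$ by Jensen's inequality. The upper bound is Theorem~\ref{thm:threshold}(i) for the collision network with $R=\xi$ and $\ba=\one/N$.

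For the lower bound in (ii), use \eqref{eq:rayleigh}, $m=\lceil N\ln N\rceil$ and Lemma~\ref{lem:asym} with $\phi=1$. For the upper bound, take the complete graph with common SNR $\gamma$. Since $R\le\gamma e_1/\ln2$, its efficiency is at most $\HM_N(e_1)\,\gamma/(\bar R\ln2)$. The last factor tends to one as $\gamma\to0$, and $\HM_N(e_1)\sim1/\ln N$ by Lemma~\ref{lem:asym}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

Let $\hat\br_k$ be the average rate in window $k$, and put $\bs_k=\hat\br_k-\bc$ and $\tilde\lam_k=\lam_{\max\{k-d,0\}}$. Then $\E\|\bs_k\|^2\le G^2$ and $\E\|\lam_k-\tilde\lam_k\|^2\le\eta^2d^2G^2$. Hence $\E[\lam_k^\top\bs_k]\ge\E[\tilde\lam_k^\top\bs_k]-\eta dG^2$.

Let $\ba$ attain $D^\star(\bc/(1-\beta))$. The vector $\tilde\lam_k$ is determined by the states before slot $(k-d)T_0$. By \eqref{eq:mix} and \eqref{eq:accurate},
\[
\E[\one^\top\hat\br_k+\tilde\lam_k^\top\bs_k]\ge\E\big[(1-\beta)(\one+\tilde\lam_k)^\top\ba-\tilde\lam_k^\top\bc\big]-\nu\ge(1-\beta)\one^\top\ba-\nu .
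\]
Expanding $\|\lam_{k+1}\|^2\le\|\lam_k-\eta\bs_k\|^2$ now gives
\[
\E\|\lam_{k+1}\|^2-\E\|\lam_k\|^2\le2\eta\big(\E\,\one^\top\hat\br_k-(1-\beta)\one^\top\ba+\nu\big)+\eta^2(2d+1)G^2 .
\]
The right side is bounded in $k$, so Lemma~\ref{lem:criterion} with $t_n=nT_0$ gives feasibility. Summing over $k<K$, dividing by $2\eta K$ and letting $K\to\infty$ gives the utility bound.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{tassiulas} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{andrews} M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting, ``Scheduling in a queuing system with asynchronously varying service rates,'' \emph{Probab. Eng. Inf. Sci.}, vol.~18, 2004.

\bibitem{ribeiro} A. Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~12, 2010.

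\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{huang} L. Huang and M. J. Neely, ``Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.

\bibitem{li} C.-P. Li and M. J. Neely, ``Exploiting channel memory for multi-user wireless scheduling without channel measurement: Capacity regions and algorithms,'' arXiv:1003.2675, 2010.

\bibitem{ouyang} W. Ouyang, A. Eryilmaz, and N. B. Shroff, ``Low-complexity optimal scheduling over correlated fading channels with ARQ feedback,'' arXiv:1206.1634, 2012.

\bibitem{calvo} M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro, ``State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards,'' arXiv:2102.11941, 2021.

\bibitem{naderi} N. NaderiAlizadeh, M. Eisen, and A. Ribeiro, ``State-augmented learnable algorithms for resource management in wireless networks,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

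\bibitem{garcia} R. Garcia Camargo, Z. Wang, N. NaderiAlizadeh, and A. Ribeiro, ``Long-horizon wireless link scheduling with state-augmented graph neural networks,'' arXiv:2607.18480, 2026.

\bibitem{uslu} Y. B. Uslu, N. NaderiAlizadeh, M. Eisen, and A. Ribeiro, ``Fast state-augmented learning for wireless resource allocation with dual variable regression,'' arXiv:2506.18748, 2025.

\bibitem{bhagwat} P. Bhagwat, P. Bhattacharya, A. Krishna, and S. K. Tripathi, ``Enhancing throughput over wireless LANs using channel state dependent packet scheduling,'' in \emph{Proc. IEEE INFOCOM}, 1996.

\bibitem{heusse} M. Heusse, F. Rousseau, G. Berger-Sabbatel, and A. Duda, ``Performance anomaly of 802.11b,'' in \emph{Proc. IEEE INFOCOM}, 2003.

\bibitem{joo} C. Joo, X. Lin, and N. B. Shroff, ``Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~4, 2009.

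\bibitem{wen} J. T. Wen and M. Arcak, ``A unifying passivity framework for network flow control,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~2, 2004.

\bibitem{knopp} R. Knopp and P. A. Humblet, ``Information capacity and power control in single-cell multiuser communications,'' in \emph{Proc. IEEE ICC}, 1995.

\end{thebibliography}
\end{document}
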